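# Distinct Translates of Planar Walks and the Hyperscaling Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karp, Luby and Madras gave a Monte-Carlo algorithm for counting the translates of one self-avoiding walk which meet another. The mean of this number, $c_{m,n}/(c_mc_n)$, measures the area from which one polymer excludes a second. The hyperscaling conjecture says that for planar walks of equal length it has the order of the square of their size. The upper bound is elementary. We prove the lower bound, with size measured by mean diameter: on the square lattice the ratio is at least half the product of the two mean diameters, for all $m$ and $n$ and with no hypothesis. We also determine the ratio within absolute constants as a mean neighborhood area, and we prove corresponding lower bounds for all Mayer coefficients. The exponent relation $2\Delta_4-\gamma=2\nu$ follows if the first two moments of the diameter are governed by the same exponent $\nu$, which we do not prove. Assuming a suitable scaling limit, we show that the rescaled ratio converges to a positive constant determined by the limit curve. Finally, for any two connected planar sets of at most $m$ points, we approximate the number of distinct translates within a constant factor deterministically in time $O(m\log m)$.

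## 1. Introduction

For finite sets $a,b\subset\mathbb Z^2$, let
$$D(a,b)=\{z\in\mathbb Z^2:(a+z)\cap b\neq\emptyset\}=b-a .$$
Karp, Luby and Madras [KLM, Section 7] showed how to estimate $|D(a,b)|$ in nearly linear time. Their motivation came from polymers.

A *self-avoiding walk* is a sequence of distinct lattice points, each adjacent to the next. Let $c_n$ count the walks with $n$ points that start at the origin. Let $c_{m,n}$ count the intersecting pairs formed by such a walk and a walk with $m$ points starting anywhere. If $a$ and $b$ are independent uniform walks from the origin, with $m$ and $n$ points, then
$$B_{m,n}:=\frac{c_{m,n}}{c_mc_n}=E\,|D(a,b)| .$$
This is twice the second virial coefficient of a polymer solution.

The purpose of estimating $B_{m,n}$ is to learn whether long polymers exclude each other like solid bodies or pass through each other almost freely. It is believed that
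$$c_n\approx\mu^nn^{\gamma-1},\qquad c_{n,n}\approx\mu^{2n}n^{2\Delta_4+\gamma-2},$$
and that a walk with $n$ points has size about $n^\nu$. Then $B_{n,n}\approx n^{2\Delta_4-\gamma}$. *Hyperscaling* is the assertion that this exponent equals $\nu$ times the dimension. A sharper form says that the *interpenetration ratio* $\Psi_n$ stays away from zero. In the plane, $\Psi_n$ is a constant times $B_{n,n}$ divided by the mean square radius of gyration.

Hyperscaling fails above four dimensions (see [So]). In two and three dimensions it is supported by a heuristic of des Cloizeaux and by simulations, and the upper bound can be proved [LMS, So]. We know of no earlier proof of the lower bound for self-avoiding walks in either dimension.

We prove the lower bound in the plane. Let $d(a)$ be the Euclidean diameter of $a$. Let $d_n$ be the diameter of a uniform walk with $n$ points, and let $r_n=E[d_n]$.

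**HYPERSCALING THEOREM I.** *For all $m$ and $n$,*
$$\tfrac12\,r_mr_n\;\le\;B_{m,n}\;\le\;E\big[(d(a)+d(b)+1)^2\big].$$

The proof is in Section 4. It uses the topology of the plane and needs no information about the local structure of the walks.

Aizenman [Ai] used forced crossings of planar paths to prove hyperscaling for the two-dimensional Ising model. The topological fact we use is classical: two closed curves in independent homology classes of a torus must meet. Related arguments show that sums of nonparallel connected sets have interior points [BJJ]. Our contribution is to count translates with this fact, both globally and on small scales, and to derive the results for polymers.

## 2. Bounds Which Ignore Connectivity

The set $D(a,b)$ lies in an axis-parallel rectangle whose sides are at most $d(a)+d(b)$. Hence
$$|D(a,b)|\le(d(a)+d(b)+1)^2.\tag{1}$$
This gives the upper bound in Theorem I.

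A natural approach to the lower bound is to count pairs. Each of the $mn$ pairs of points gives a translate, so it would suffice to bound the number of pairs that give a typical translate. This requires sharp estimates for the density of a walk on every scale, and these are not available. We count the translates directly instead.

## 3. The Lower Bound for Connected Sets

A set of lattice points is *connected* if any two of its points are joined by a nearest-neighbor path in the set. A *chord* of a set is the difference of two of its points. Let $R$ denote rotation through a right angle about the origin.

**DISTINCT TRANSLATES THEOREM.** *Let $a,b\subset\mathbb Z^2$ be finite, nonempty and connected. For every chord $u$ of $a$ and every chord $v$ of $b$,*
$$|D(a,b)|\ge|\det(u,v)| .$$
*Consequently,*
$$|D(a,b)|+|D(a,Rb)|\ge d(a)\,d(b).\tag{2}$$

*Proof.* We may assume that $u$ and $v$ are linearly independent. Choose lattice paths $\alpha$ in $a$ and $\beta$ in $b$ with displacements $u$ and $v$, and regard them as polygonal curves. Let $\Lambda=\mathbb Zu+\mathbb Zv$.

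Lemma 1 of the Appendix shows that for every $z\in\mathbb Z^2$ there is $z'\in z+\Lambda$ such that $\alpha+z'$ meets $\beta$. Two lattice paths which meet as curves share a lattice point, so $z'\in D(a,b)$. Thus $D(a,b)$ meets every coset of $\Lambda$ in $\mathbb Z^2$. There are $|\det(u,v)|$ cosets.

For (2), take chords with $|u|=d(a)$ and $|v|=d(b)$, and let $\theta$ be the angle between them. Then
$$|\det(u,v)|+|\det(u,Rv)|=|u||v|\,(|\sin\theta|+|\cos\theta|)\ge|u||v|.\qquad\square$$

**EXAMPLE 1.** If $a$ and $b$ are horizontal segments of $m$ points, then $|D(a,b)|=2m-1$ and $|D(a,Rb)|=m^2$. The right side of (2) is $(m-1)^2$. So the rotation is needed, and the constant in (2) cannot be improved.

## 4. An Application to Self-Avoiding Walks

*Proof of Hyperscaling Theorem I.* The pairs $(a,b)$ and $(a,Rb)$ have the same distribution. Taking expectations in (2) and using independence gives $2B_{m,n}\ge r_mr_n$. The upper bound is (1). □

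**COROLLARY.**

1. *For $0<x<1/\mu$, let $\chi=\sum_nc_nx^n$ and $\xi=\chi^{-1}\sum_nr_nc_nx^n$. Then*
$$\frac1{\chi^2\xi^2}\sum_{m,n}c_{m,n}x^{m+n}\ge\frac12 .$$
2. *Let $t$ be a positive integer, and let $p$ be the probability that a uniform walk with $n$ points reaches the boundary of $[-t,t]^2$. Take two independent such walks and translate one by a uniform lattice point of $[-2t,2t]^2$. They meet with probability at least $p^2/50$.*
3. *If $r_n=n^{\nu+o(1)}$ and $E[d_n^2]=n^{2\nu+o(1)}$, then $B_{n,n}=n^{2\nu+o(1)}$. In particular $2\Delta_4-\gamma=2\nu$ if these exponents exist.*
4. *If $E[d_n^2]=O(r_n^2)$, then $B_{n,n}=\Theta(r_n^2)$ and $\liminf\Psi_n>0$.*

*Proof.* Parts 1, 3 and 4 follow directly from Theorem I. For part 4, note that the radius of gyration is at most the diameter.

For part 2, stop each walk when it first reaches the boundary of $[-t,t]^2$. This operation commutes with $R$. If both walks reach the boundary, the stopped walks have diameter at least $t$, and their difference set lies in $[-2t,2t]^2$. By (2), the probability of meeting is at least
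$$\frac{p^2t^2}{2(4t+1)^2}\ge \frac{p^2}{50}.\qquad\square$$

Parts 1 and 2 are unconditional. Up to normalization, the quotient in part 1 is the renormalized coupling constant, defined with a first-moment length. It therefore stays positive as $x$ approaches the critical point. The inequality remains true if $\xi$ is defined by the mean end-to-end distance, which is smaller.

Theorem I is not sharp when one walk is much larger than the other. The next theorem covers all lengths, and its two bounds involve the same quantity. Let $r$ be the smaller of $d(a)$ and $d(b)$. Let $S(a,b)$ be the area of the union of the discs of radius $r$ centered at the points of the walk with larger diameter, taking $a$ in case of a tie.

**HYPERSCALING THEOREM II.** *For all $m,n\ge2$,*
$$\tfrac1{1944}\,E[S(a,b)]\le B_{m,n}\le7\,E[S(a,b)] .$$

*Proof.* In the Appendix. □

Thus the smaller polymer excludes the larger, within a constant factor on average, as a solid disc of its own size would.

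## 5. Clusters of More Than Two Walks

Hyperscaling also predicts that the $k$th Mayer coefficient has the order of the size raised to the power $2(k-1)$.

Let $a_1,\dots,a_k$ be independent uniform walks with $n$ points. For $z_1=0$ and $z_2,\dots,z_k\in\mathbb Z^2$, let $G$ be the graph on $\{1,\dots,k\}$ which joins $i$ to $j$ when $a_i+z_i$ meets $a_j+z_j$. Let $\phi(G)$ be the sum of $(-1)^{|E(H)|}$ over the connected spanning subgraphs $H$ of $G$. The Mayer coefficient is
$$M_k=\frac1{k!}\,E\sum_{z_2,\dots,z_k}\phi(G).$$
In particular $M_2=-B_{n,n}/2$.

**MAYER COEFFICIENT THEOREM.** *For all $n$ and all $k\ge2$,*
$$\frac1k\Big(\frac{r_n^2}2\Big)^{k-1}\le(-1)^{k-1}M_k\le\frac{k^{k-1}}{k!}\,E\big[(2d_n+1)^{2k-2}\big].$$

*Proof.* In the Appendix. □

It follows unconditionally that the Mayer series has radius of convergence at most $2/r_n^2$. The passage from two bodies to $k$ bodies follows classical bounds for repulsive gases [Gr, Pe]. The new input is (2).

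## 6. The Limiting Value of the Ratio

Planar self-avoiding walks are conjectured to have a fractal scaling limit [LSW]. Convergence of the curves does not immediately give convergence of the rescaled $B_{n,n}$, because two walks may come within one lattice spacing without meeting. We show that such near misses are negligible if the limit curve bends near each of its points.

Call a curve *nowhere flat* if each of its points $x$ has the following property. For some $\kappa>0$ there are arbitrarily small $\rho$ such that the disc of radius $\rho$ about $x$ contains a subarc, three of whose points span a triangle of area at least $\kappa\rho^2$.

**LIMIT THEOREM.** *Let $\ell_n\to\infty$. Suppose that the uniform walk with $n$ points, divided by $\ell_n$ and parametrized by $[0,1]$, converges in distribution in the uniform norm to a curve $\alpha$. Suppose that $\alpha$ almost surely has zero area and is nowhere flat, and that the variables $(d_n/\ell_n)^2$ are uniformly integrable. If $\beta$ is an independent copy of $\alpha$, then*
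$$\lim_{n\to\infty}B_{n,n}/\ell_n^2=E[\operatorname{area}(\beta-\alpha)],$$
*and this number is finite and positive.*

*Proof.* In the Appendix. □

Here $\beta-\alpha=\{\beta(t)-\alpha(s):s,t\in[0,1]\}$. Under these hypotheses, $B_{n,n}/E[d_n^2]$ tends to a positive constant which depends only on the distribution of the limit curve.

## 7. Algorithms for Counting the Distinct Translates

For arbitrary sets of $m$ points, the algorithm of [KLM] estimates $|D(a,b)|$ with relative error $\varepsilon$ and failure probability $\delta$ in time $O(m\log m\cdot\ln(1/\delta)/\varepsilon^2)$. For connected planar sets, the order of magnitude can be found without randomness. We count arithmetic operations on coordinates at unit cost.

**APPROXIMATION THEOREM.** *Let $a,b\subset\mathbb Z^2$ be nonempty connected sets of at most $m$ points. A number $Z$ satisfying*
$$Z/216\le|D(a,b)|\le4Z$$
*can be computed deterministically in time $O(m\log m)$. For $0<\varepsilon,\delta<1$, a Monte-Carlo estimate with relative error $\varepsilon$ and failure probability $\delta$ takes further time $O(m\ln(2/\delta)/\varepsilon^2)$.*

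*Proof.* In the Appendix. □

The deterministic algorithm is as follows.

1. Let $X=a+[0,1]^2$ and $Y=b+[0,1]^2$.
2. For each of $X$ and $Y$, find the largest absolute determinant of two chords. Exchange $a$ and $b$ if necessary so that $Y$ has the smaller value. Call this value $V$, and let $v,w$ be integer chords of $Y$ which attain it.
3. Tile the plane by translates of the parallelogram spanned by $v$ and $w$. Count the number $N$ of closed tiles which meet $X$.
4. Output $Z=NV$.

## 8. Other Applications and Summary

The proofs of Theorems I and II use only independence, connectivity and invariance under $R$. They therefore apply also to self-avoiding polygons, lattice trees, lattice animals, and walks with any self-interaction invariant under $R$.

The lower bound also holds on the honeycomb lattice. With unit edges, its translation lattice has a fundamental domain of area $A=3\sqrt3/2$. A walk $a$ has a chord in this lattice of length at least $d(a)-1$: take a diameter and, if necessary, move one endpoint one step along the walk. The proof in Section 3 gives $|D|\ge|\det(u,v)|/A$. The average of $|\sin\theta|$ over rotations by multiples of $120^\circ$ is at least $1/\sqrt3$. Hence, for two independent uniform walks with $n\ge2$ points,
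$$\tfrac29(r_n-1)^2\le E|D|=O(E[d_n^2]).$$

A recent preprint [OA] gives the following estimate for honeycomb walks. For every $\eta,K>0$ and all large $n$,
$$\Pr\big[n^{3/4-\eta}\le d_n\le n^{3/4+\eta}\big]\ge1-n^{-K}.$$
Granting this estimate, and using $d_n\le n$ on the exceptional event, we obtain
$$E|D|=n^{3/2+o(1)}$$
on the honeycomb lattice. This is the hyperscaling relation with its predicted exponent. No other result in this paper depends on [OA].

In summary, the lower bound required by hyperscaling holds in the plane when size is measured by the first moment. We fall short of the full conjecture in two respects. On the square lattice we do not prove that the exponents exist or that $E[d_n^2]=O(r_n^2)$, so the positivity of $\liminf\Psi_n$ remains conditional on this moment bound. In three dimensions, projection onto a plane gives only a lower bound of order $r_n^2$, whereas the conjecture requires $r_n^3$.

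## Appendix: Proof of Theorems

We begin with the topological lemma on which all the results rest.

**LEMMA 1.** *Let $\alpha,\beta:[0,1]\to\mathbb R^2$ be continuous, with linearly independent displacements $u=\alpha(1)-\alpha(0)$ and $v=\beta(1)-\beta(0)$. Let $F(s,t)=\beta(t)-\alpha(s)$. Let $\Gamma$ be the closed curve traced by $F$ on the boundary of the unit square, and let $W$ be the set of points off $\Gamma$ about which it has nonzero winding number. Then:*

1. *$\Gamma\cup W\subset\beta-\alpha$, and the translates of $\Gamma\cup W$ by $\mathbb Zu+\mathbb Zv$ cover the plane.*
2. *$\operatorname{area}(\beta-\alpha)\ge|\det(u,v)|$.*
3. *If the images of $\alpha$ and $\beta$ have zero area, then $\operatorname{area}(W)\ge|\det(u,v)|$.*

*Proof.* If $z\notin\beta-\alpha$, then $F$ contracts $\Gamma$ to a point while avoiding $z$. This proves the inclusion.

Extend the curves to $\mathbb R$ by $\alpha(s+1)=\alpha(s)+u$ and $\beta(t+1)=\beta(t)+v$. Then $F(s,t)$ differs from the invertible linear map $tv-su$ by a bounded amount.

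Fix $z$ and take a large integer $L$. On the boundary of $[-L,L]^2$, the straight-line homotopy between these two maps avoids $z$. The image of this boundary under $F$ therefore has winding number $\pm1$ about $z$.

Suppose $z$ lies on none of the curves $\Gamma-iu+jv$. The winding number just found is the sum of their winding numbers about $z$, over $-L\le i,j<L$. One of these is nonzero, so $z$ lies in a translate of $W$. This proves part 1.

A measurable set whose translates by $\mathbb Zu+\mathbb Zv$ cover the plane has area at least $|\det(u,v)|$. This gives part 2. It also gives part 3, because $\Gamma$ consists of two translates of $\beta$ and two of $-\alpha$. □

The next lemma applies Lemma 1 to many small pieces at once. Given independent vectors $v,w$, write $V=|\det(v,w)|$ and $\|sv+tw\|=\max(|s|,|t|)$. A *tile* is a set $\{sv+tw:i\le s\le i+1,\ j\le t\le j+1\}$ with $i,j$ integers.

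**LEMMA 2.** *Let $X,Y_1,Y_2$ be compact and path-connected. Suppose that, in the norm $\|\cdot\|$, the diameter of $X$ exceeds $2/3$ and the diameters of $Y_1,Y_2$ are at most $1$. Suppose that $v$ is a chord of $Y_1$ and $w$ is a chord of $Y_2$. If $N$ tiles meet $X$, then*
$$\operatorname{area}(Y_1-X)+\operatorname{area}(Y_2-X)\ge NV/27 .$$

*Proof.* At least $N/9$ of these tiles have the same indices modulo 3. Choose a point $x\in X$ in each of them. The chosen points are at mutual distance at least 2.

Each $x$ is at distance more than $1/3$ from some point of $X$. Follow a path in $X$ from $x$ until it first reaches distance $1/3$, and call this path $\alpha_x$. Its displacement $u$ satisfies
$$\max(|\det(u,v)|,|\det(u,w)|)=V/3 .$$
By Lemma 1, one of $Y_1-\alpha_x$ and $Y_2-\alpha_x$ has area at least $V/3$.

Different paths $\alpha_x$ are at distance at least $4/3$, which exceeds the diameter of $Y_i$. So for each fixed $i$ the sets $Y_i-\alpha_x$ are disjoint. Summing over $x$ proves the lemma. □

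*Proof of Hyperscaling Theorem II.* Fix walks with $d(a)\ge d(b)=r\ge1$. Let $X$ and $Y_1$ be their polygonal curves, and let $Y_2=RY_1$. Let $v$ be a chord of $b$ of length $r$, and let $w=Rv$.

The tiles are squares of side $r$, and $|p|/(\sqrt2r)\le\|p\|\le|p|/r$ for every vector $p$. Since $1/\sqrt2>2/3$, Lemma 2 applies. We have $Y_1-X\subset D(a,b)+[-1,1]^2$, and similarly for $Y_2$. Also $S(a,b)\le9Nr^2$, because each disc lies in the $3\times3$ block of tiles around its center. Hence
$$|D(a,b)|+|D(a,Rb)|\ge\frac{Nr^2}{108}\ge\frac{S(a,b)}{972}.$$

For the upper bound, fix $y\in b$. The unit squares centered at the points of $D(a,b)$ lie within distance $2r$ of $y-a$. A disc of radius $2r$ is covered by seven discs of radius $r$, so $|D(a,b)|\le7S(a,b)$.

The map $(a,b)\mapsto(a,Rb)$ preserves the distribution and the event $d(a)\ge d(b)$. Take expectations over this event. On its complement, exchange the roles of $a$ and $b$. Adding the two contributions proves the theorem. □

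For the Mayer coefficients we use two known facts. For a graph $G$ on $\{1,\dots,k\}$, the number $(-1)^{k-1}\phi(G)$ equals the number of acyclic orientations in which vertex 1 is the only source [GZ]. It is at most the number of spanning trees of $G$ [Pe].

Call a tree on $\{1,\dots,k\}$ *increasing* if each $j\ge2$ has exactly one neighbor smaller than $j$. There are $(k-1)!$ increasing trees.

**LEMMA 3.** *$(-1)^{k-1}\phi(G)$ is at least the number of increasing trees contained in $G$.*

*Proof.* Let $t_j$ be the number of neighbors of $j$ smaller than $j$. Then $G$ contains $t_2\cdots t_k$ increasing trees.

Take an acyclic orientation of $G-k$ whose only source is 1, and list its vertices in a compatible order. Insert $k$ immediately after any one of its $t_k$ neighbors, and orient the new edges by this order. This gives $t_k$ different acyclic orientations of $G$ whose only source is 1, all extending the given one. The lemma follows by induction on $k$. □

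*Proof of the Mayer Coefficient Theorem.* Fix a tree $T$ on $\{1,\dots,k\}$. The number of choices of $z_2,\dots,z_k$ for which $T\subset G$ is
$$P_T=\prod_{ij\in T}|D(a_i,a_j)| .$$

Replace each $a_i$ by $R^{e_i}a_i$, where the $e_i$ are independent and uniform modulo 4. This does not change the joint distribution. The factor for the edge $ij$ depends on the rotations only through $e_j-e_i$, and these differences are independent along the edges of a tree. By (2), the average of that factor is at least $d(a_i)d(a_j)/2$. Using Jensen's inequality,
$$E[P_T]\ge2^{-(k-1)}\prod_iE\big[d_n^{\deg_T(i)}\big]\ge(r_n^2/2)^{k-1}.$$
Summing over increasing trees and applying Lemma 3 gives the lower bound.

By (1), $P_T\le\max_i(2d(a_i)+1)^{2k-2}$. Hence $E[P_T]\le k\,E[(2d_n+1)^{2k-2}]$. Summing over all $k^{k-2}$ trees gives the upper bound. □

We turn to the Limit Theorem. Given curves $\alpha,\beta$, again put $F(s,t)=\beta(t)-\alpha(s)$. Call $z$ *stable* if, for some rectangle $Q=I\times J\subset[0,1]^2$, the curve $F(\partial Q)$ avoids $z$ and has nonzero winding number about it. The stable points form an open subset $O$ of $\beta-\alpha$.

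**LEMMA 4.** *Suppose that $\alpha$ and $\beta$ have zero area, $\alpha$ is nowhere flat, and $\beta$ is not constant. Then $\operatorname{area}(O)=\operatorname{area}(\beta-\alpha)>0$.*

*Proof.* Let $z=\beta(t)-\alpha(s)$. For some $\kappa>0$ and arbitrarily small $\rho$, there are two subarcs of $\alpha$ within distance $\rho$ of $\alpha(s)$ whose displacements satisfy
$$|\det(u_1,u_2)|\ge2\kappa\rho^2,\qquad|u_1|,|u_2|\le2\rho .$$
For small $\rho$ there is also a subarc of $\beta$ within distance $\rho$ of $\beta(t)$ whose displacement $v$ has length $\rho$. The identity
$$\det(u_1,u_2)\,v=\det(v,u_2)\,u_1+\det(u_1,v)\,u_2$$
shows that $|\det(u_i,v)|\ge\kappa\rho^2/2$ for some $i$.

Apply part 3 of Lemma 1 to the corresponding pair of subarcs. It shows that $O$ has area at least $\kappa\rho^2/2$ inside the disc of radius $2\rho$ about $z$. Thus no point of $(\beta-\alpha)\setminus O$ is a density point of that set. By the Lebesgue density theorem, the set has area zero. □

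**LEMMA 5.** *Let $\alpha,\beta$ be as in Lemma 4, and let $\ell_n\to\infty$. Suppose $a_n,b_n$ are lattice paths with $a_n/\ell_n\to\alpha$ and $b_n/\ell_n\to\beta$ uniformly. Then*
$$|D(a_n,b_n)|/\ell_n^2\to\operatorname{area}(\beta-\alpha).$$

*Proof.* Every neighborhood of the compact set $\beta-\alpha$ contains $D(a_n,b_n)/\ell_n$ for large $n$. So the upper limit is at most $\operatorname{area}(\beta-\alpha)$.

Let $K\subset O$ be a finite union of closed squares. Each $z\in K$ has a rectangle $Q$ as in the definition of stability. It also has a disc around it which stays a positive distance from $F(\partial Q)$, and on which the winding number is therefore constant. Finitely many such discs cover $K$.

The maps $F_n(s,t)=(b_n(t)-a_n(s))/\ell_n$ converge uniformly to $F$. For large $n$ they have the same nonzero winding numbers on these discs, so $K$ lies in the image of $F_n$. Thus for every lattice point $z\in\ell_nK$ the lattice paths $a_n+z$ and $b_n$ meet, and $z\in D(a_n,b_n)$.

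The lower limit is therefore at least $\operatorname{area}(K)$. Let $\operatorname{area}(K)$ approach $\operatorname{area}(O)$ and apply Lemma 4. □

*Proof of the Limit Theorem.* By the Skorokhod representation theorem, we may assume that the rescaled pairs of walks converge almost surely to $(\alpha,\beta)$. Lemma 5 gives almost sure convergence of $|D|/\ell_n^2$, and Lemma 4 shows that the limit is positive. By (1), these variables are uniformly integrable. Their expectations therefore converge to the expectation of the limit, which is finite. □

*Proof of the Approximation Theorem.* Write $D=D(a,b)$. Since $Y-X=D+[-1,1]^2$,
$$|D|\le\operatorname{area}(Y-X)\le4|D| .$$

By the maximality of $V$ and Cramer's rule, every chord of $Y$ has norm at most 1. Thus $Y$ lies in a translate of a tile. It follows that $Y-X$ is covered by $N$ parallelograms of area $4V$, and so $|D|\le4NV$.

The set $X$ has two chords $u,u'$ with $V\le|\det(u,u')|\le2V\|u\|\|u'\|$. Its diameter in the norm is therefore at least $1/\sqrt2$. Lemma 2, with $Y_1=Y_2=Y$, gives $\operatorname{area}(Y-X)\ge NV/54$. Hence $|D|\ge NV/216$.

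We next bound the running time. The largest determinant in step 2 is attained at two vertices of the convex hull of $Y-Y$, and likewise for $X$. This polygon has $O(m)$ vertices, all of them integer chords, and is found from the hull of $Y$ in time $O(m\log m)$. The best partner of each vertex is found by binary search.

Each unit square of $X$ has diameter at most 1 in the norm, because $Y$ contains a unit square. So it meets at most nine tiles. Listing and sorting these tiles gives $N$ in time $O(m\log m)$.

For the Monte-Carlo estimate, cover $Y-X$ by at most $9N$ disjoint half-open tiles of one translated tiling. Each contains exactly $V$ lattice points. The set $U$ of these points satisfies $D\subset U$ and $|U|\le1944|D|$.

To sample from $U$, choose a tile uniformly and a point of $\{0,\dots,V-1\}^2$ uniformly. Then move the point into the tile by a vector of $\mathbb Zv+\mathbb Zw$. The result is uniform because $V\mathbb Z^2\subset\mathbb Zv+\mathbb Zw$. Whether $z\in D$ is decided in time $O(m)$ by merging the presorted lists $a+z$ and $b$.

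By the Zero–One Estimator Theorem of [KLM], $4(|U|/|D|)\ln(2/\delta)/\varepsilon^2$ independent trials suffice to estimate $|D|$ with relative error $\varepsilon$ and failure probability at most $\delta$. This is $O(\ln(2/\delta)/\varepsilon^2)$ trials. □
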